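\documentclass[a4paper,10pt]{article}
\usepackage{amssymb,amsmath,amsthm,times}
\usepackage{indentfirst}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\tos}{\rightrightarrows}
\DeclareMathOperator{\gra}{gra}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{A short proof of the maximum theorem\\ for pseudo-continuous functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short, self-contained proof of Cotrina's extension of the Morgan--Scalzo maximum theorem. The properties of the value function and of the argmax correspondence are read off from three set identities for a single projection. The proof uses no earlier maximum theorem, no utility representation and no separation axiom.

\bigskip

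\noindent\textbf{Keywords:} Maximum theorem; Pseudo-continuity; Value function

\noindent\textbf{MSC (2020):} 54C60; 90C31
\end{abstract}

\section{Introduction}

Pseudo-continuity goes back to Morgan and Scalzo \cite{MS04}. It asks a function to have closed level sets only at the values which the function takes, and it amounts to continuity of the induced preference relation \cite{MS07}. Scalzo \cite{Scalzo} showed that, on a connected space, the pseudo-continuous functions are the strictly increasing transforms of the continuous ones.

\medskip

Berge's maximum theorem \cite{Berge,AB} describes how the value and the solutions of a maximization problem depend on a parameter. Walker \cite{Walker} extended its statement about solutions to preference relations, Tian and Zhou \cite{TZ} to transfer continuous functions, and Morgan and Scalzo \cite{MSpre,MS07} to pseudo-continuous functions. Cotrina \cite[Theorem 3.4]{Cotrina} completed the last result by proving that the value function is pseudo-continuous as well.

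\medskip

We know of two routes to Cotrina's theorem. His own proof verifies quasi-transfer upper continuity in two cases, invokes the theorem of Tian and Zhou, and then treats the value function by three further neighbourhood arguments. Alternatively, one can replace the objective by a continuous one, using Scalzo's theorem or, on a general space, Debreu's gap lemma \cite{Debreu}, and then quote Berge's theorem. This second route is brief only because its work is done in the two results quoted.

\medskip

Here we argue from the definitions, on the graph of the constraint correspondence. The projection of this graph onto the parameter space is open and closed, and every set that we need to examine is an image under it. The value function then takes two identities, with no case distinction. The argmax correspondence takes a third identity and the choice of one suitable level. The same lines also prove Berge's theorem, so the argument needs neither of the results quoted in the second route.

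The ingredients are classical, and our contribution is the economy of their arrangement. Treating the value function first and then cutting the constraints by a closed set is Berge's plan, see \cite[Section 17.5]{AB}. Lemma \ref{proj} is a standard form of the tube lemma, and open and closed relations also underlie Koudenburg's treatment of the maximum theorem \cite{Koudenburg}. Asking whether a function takes a value between two given ones is a familiar device for continuous preferences, and it is used in \cite{Cotrina}. We need it only once.

\medskip

Section \ref{pre} contains the definitions and the lemma on the projection. In Section \ref{max} we prove the theorem and comment on its hypotheses.

\section{Definitions, notation and a preliminary result}\label{pre}

Let $Z$ be a topological space and $g:Z\to\R$ be a function. We write $\{g<c\}$ for $\{z\in Z:~g(z)<c\}$, and similarly for the other inequalities. The function $g$ is called:
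\begin{itemize}
\item \emph{upper pseudo-continuous} if $\{g<c\}$ is open for every $c\in g(Z)$;
\item \emph{lower pseudo-continuous} if $\{g>c\}$ is open for every $c\in g(Z)$;
\item \emph{pseudo-continuous} if it has both properties.
\end{itemize}
These are the definitions of \cite{MS07,Cotrina}, with ``every point has a neighbourhood in the set'' written as ``the set is open''. Each property passes to the restriction of $g$ to a subspace.

\medskip

Let $X$ and $Y$ be topological spaces. A \emph{correspondence} $T:X\tos Y$ assigns a set $T(x)\subset Y$ to each $x\in X$. It is called:
\begin{itemize}
\item \emph{lower hemicontinuous} if $\{x:~T(x)\cap V\neq\emptyset\}$ is open for every open $V\subset Y$;
\item \emph{upper hemicontinuous} if $\{x:~T(x)\subset V\}$ is open for every open $V\subset Y$ or, taking complements, if $\{x:~T(x)\cap F\neq\emptyset\}$ is closed for every closed $F\subset Y$;
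\item \emph{continuous} if it has both properties.
\end{itemize}
We give the graph $\gra(T)=\{(x,y):~y\in T(x)\}$ the topology induced by $X\times Y$, and we define $\pi:\gra(T)\to X$ by $\pi(x,y)=x$.

\medskip

The next lemma is well known, and we include its proof for completeness.

\begin{lemma}\label{proj}
If $T$ is continuous with compact values, then $\pi$ maps open sets to open sets and closed sets to closed sets.
\end{lemma}
\begin{proof}
The image of a basic open set $(U\times V)\cap\gra(T)$ is $U\cap\{x:~T(x)\cap V\neq\emptyset\}$, which is open by lower hemicontinuity.

Let $C$ be closed in $\gra(T)$ and let $x\notin\pi(C)$. The compact set $\{x\}\times T(x)$ misses $C$, so it is covered by finitely many open boxes $U_i\times V_i$ which miss $C$ and satisfy $x\in U_i$. The set $\{x'\in\bigcap_iU_i:~T(x')\subset\bigcup_iV_i\}$ contains $x$, misses $\pi(C)$, and is open by upper hemicontinuity. Hence $\pi(C)$ is closed.
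\end{proof}

\section{The maximum theorem under pseudo-continuity}\label{max}

Given $T:X\tos Y$ and $f:X\times Y\to\R$, the \emph{value function} and the \emph{argmax correspondence} are
\[
m(x)=\sup_{y\in T(x)}f(x,y)\quad\mbox{and}\quad M(x)=\{y\in T(x):~f(x,y)=m(x)\}.
\]

We now prove Theorem 3.4 of \cite{Cotrina}, recording also that the values of $M$ are compact.

\begin{theorem}[Morgan--Scalzo, Cotrina]\label{main}
Let $X$ and $Y$ be arbitrary topological spaces. Suppose that $T:X\tos Y$ is continuous with non-empty compact values and that $f:X\times Y\to\R$ is pseudo-continuous. Then $m$ is real-valued and pseudo-continuous, and $M$ is upper hemicontinuous with non-empty compact values.
\end{theorem}
\begin{proof}
We restrict $f$ to $\gra(T)$. From now on its values and its level sets are taken there.

\smallskip

\emph{The maximum is attained.} For fixed $x$, the sets $\{y\in T(x):~f(x,y)\geq f(x,z)\}$, with $z\in T(x)$, form a chain of non-empty closed subsets of the compact space $T(x)$. Their intersection, which is $M(x)$, is therefore non-empty and compact. In particular, every value of $m$ is a value of $f$.

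\smallskip

\emph{The value function.} Since the maximum is attained, for every $c\in\R$ we have
\begin{equation}\label{levels}
\{m>c\}=\pi(\{f>c\})\quad\mbox{and}\quad\{m\geq c\}=\pi(\{f\geq c\}).
\end{equation}
If $c$ is a value of $m$, then it is a value of $f$, so by Lemma \ref{proj} the first set is open and the second is closed. Thus $m$ is pseudo-continuous.

\smallskip

\emph{The argmax correspondence.} For every closed $F\subset Y$ we have
\begin{equation}\label{argmax}
\{x:~M(x)\cap F\neq\emptyset\}=\pi\big(\gra(M)\cap(X\times F)\big),
\end{equation}
so by Lemma \ref{proj} it suffices to show that $\gra(M)$ is closed in $\gra(T)$. Let $(x,y)\in\gra(T)$ satisfy $f(x,y)<m(x)$. Choose a real number $t$ strictly between $f(x,y)$ and $m(x)$, taking it to be a value of $f$ if possible. The sets $\{f<t\}$ and $\{f>t\}$ are open, because either $t$ is a value of $f$, or they coincide with $\{f<m(x)\}$ and $\{f>f(x,y)\}$ respectively. By \eqref{levels} and Lemma \ref{proj}, $\{m>t\}$ is open too. Hence
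\[
\{(x',y')\in\gra(T):~f(x',y')<t<m(x')\}
\]
is an open neighbourhood of $(x,y)$ in $\gra(T)$ which misses $\gra(M)$.
\end{proof}

\begin{remark}
The proof only needs $f$ to be defined and pseudo-continuous on $\gra(T)$. If $f$ is continuous there, then the two sets in \eqref{levels} are respectively open and closed for every real $c$, so $m$ is continuous. This gives Berge's theorem. The version in \cite[Theorem 17.31]{AB} obtains the upper hemicontinuity of $M$ when $Y$ is Hausdorff or $f$ extends continuously to $X\times Y$, and neither condition is needed here.
\end{remark}

\begin{remark}
The theorem of Tian and Zhou, as quoted in \cite[Theorem 3.3]{Cotrina}, requires $\gra(T)$ to be closed in $X\times Y$. The hypotheses of Theorem \ref{main} do not imply this when $Y$ is not Hausdorff: take for $X$ a point, for $Y$ an indiscrete space with two points, and for $T(x)$ one of these points. The proof above covers this situation, since it only asks $\gra(M)$ to be closed relative to $\gra(T)$.
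\end{remark}

\begin{thebibliography}{99}

\bibitem{AB}
C.~D. Aliprantis and K.~C. Border.
\newblock \emph{Infinite Dimensional Analysis: A Hitchhiker's Guide}.
\newblock Third edition, Springer, Berlin, 2006.

\bibitem{Berge}
C.~Berge.
\newblock \emph{Espaces topologiques: fonctions multivoques}.
\newblock Dunod, Paris, 1959.

\bibitem{Cotrina}
J.~Cotrina.
\newblock Remarks on pseudo-continuity.
\newblock arXiv:2201.03507, 2022.

\bibitem{Debreu}
G.~Debreu.
\newblock Continuity properties of Paretian utility.
\newblock \emph{Internat. Econom. Rev.}, 5(3):285--293, 1964.

\bibitem{Koudenburg}
S.~R. Koudenburg.
\newblock A categorical approach to the maximum theorem.
\newblock arXiv:1704.00209, 2017.

\bibitem{MSpre}
J.~Morgan and V.~Scalzo.
\newblock Existence of equilibria in discontinuous abstract economies.
\newblock Preprint 53--2004, Dipartimento di Matematica e Applicazioni R.~Caccioppoli, 2004.

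\bibitem{MS04}
J.~Morgan and V.~Scalzo.
\newblock Pseudocontinuity in optimization and nonzero-sum games.
\newblock \emph{J. Optim. Theory Appl.}, 120(1):181--197, 2004.

\bibitem{MS07}
J.~Morgan and V.~Scalzo.
\newblock Pseudocontinuous functions and existence of Nash equilibria.
\newblock \emph{J. Math. Econom.}, 43(2):174--183, 2007.

\bibitem{Scalzo}
V.~Scalzo.
\newblock Pseudocontinuity is necessary and sufficient for order-preserving continuous representations.
\newblock \emph{Real Anal. Exchange}, 34(1):239--248, 2009.

\bibitem{TZ}
G.~Tian and J.~Zhou.
\newblock Transfer continuities, generalizations of the Weierstrass and maximum theorems: a full characterization.
\newblock \emph{J. Math. Econom.}, 24:281--303, 1995.

\bibitem{Walker}
M.~Walker.
\newblock A generalization of the maximum theorem.
\newblock \emph{Internat. Econom. Rev.}, 20(1):267--272, 1979.

\end{thebibliography}

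\end{document}
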